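# Dimensional Lifting in Percolation Markov Decision Processes: Monotonicity and the Krug–Meakin Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A percolation Markov decision process on $\mathbb Z$ with actions $\{1,m\}$ is a directed last-passage model on a cylinder of circumference $m$. González García and Vigeral showed that its limit value tends to the planar one, with error $O(\sqrt{\ln m/m})$, and conjectured that the convergence is monotone. We prove this conjecture for all bounded i.i.d. payoffs, on edges or on vertices. We then study the rate. Give the short action a bonus $\theta\ge0$ and the long action an equal penalty. Assume that the payoffs are not constant and that the mass of their largest value is below the oriented percolation threshold. We prove that the error is at most $m^{-1+o(1)}$ for almost every $\theta$. Its integral over any compact interval on which the planar value is not affine lies between $c/m$ and $m^{-1+o(1)}$. This is the finite-size exponent that Krug and Meakin predicted for the KPZ class. At the particular value $\theta=0$, we obtain the bound $m^{-1+o(1)}$ only under a curvature hypothesis.

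## 1 Introduction

In the *percolation games* of Garnier and Ziliotto [10], two players move a token through a lattice whose random payoffs they know in advance. González García and Vigeral [11] studied the one-player case, called a *percolation Markov decision process* (PMDP). One of their results is *dimensional lifting*: as $m\to\infty$, the limit value $v^{1,m}_\infty$ of the PMDP on $\mathbb Z$ with actions $\{1,m\}$ converges to the value $v_\infty^{(2)}$ of the planar PMDP with actions $\{\mathbf e_1,\mathbf e_2\}$. They propose this as a way to approximate planar quantities, such as the threshold of oriented percolation, by one-dimensional ones.

Two questions about this approximation remain. The first is whether it improves with $m$. It is conjectured in [11, Section 4.3] that $v_\infty^{1,m}\le v_\infty^{1,m+1}$, and the authors report that this seems hard to prove. The transition graph is the cylinder $\mathbb Z^2/(m,-1)\mathbb Z$, and consecutive cylinders do not cover one another. So the usual comparison of a graph with its quotients [3] does not apply.

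The second question is how fast the approximation converges. The proof in [11] gives the error $O(\sqrt{\ln m/m})$. Kardar–Parisi–Zhang (KPZ) scaling suggests that an optimal path needs $m^{3/2}$ steps to feel the circumference and loses $m^{1/2}$ over that time. The error should then be of order $1/m$. This is the finite-size law of Krug and Meakin [13], and it gives a concrete form to the question in [11, Section 7] of which PMDPs show KPZ scaling. Exact results of this kind exist for solvable periodic models, such as the exclusion process on a ring [7] and the continuum polymer on a cylinder [5, 6]. We know of no proof of the exponent for a lattice model with general weights.

In this paper, Theorem 2.1 proves the conjecture. It also compares all two-action sets $\{a,b\}$ that are ordered coordinatewise. For the rate, we add a bias $\theta$ in favor of the short action, and assume that the maximal payoffs are subcritical for oriented percolation. For Bernoulli$(p)$ payoffs this means $0<p<p_c$. Theorem 2.2 bounds the gain from increasing $m$ by one, from above and from below, by second differences of the value in $\theta$. Theorem 2.3 deduces the Krug–Meakin exponent on average over any range of nonnegative biases on which the planar value is not affine. It also gives an upper bound at each such bias in terms of the curvature of the planar value.

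The proofs use the tree of optimal paths. This tree never crosses a certain line on the cylinder, a periodic version of the competition interface [9]. Inserting new sites along that line widens the cylinder and damages no optimal path, which gives monotonicity. The widening helps when two routes that pass on opposite sides of the cylinder are almost tied. The frequency of these near ties is measured by the second difference of the value in $\theta$.

Several ingredients have precedents. The insertion is close in spirit to Liggett's comparison of contact processes started from more and less spread-out sets [14, Chapter VI]. We compare two sensitivities through local modifications, following Aizenman and Grimmett [2] and van den Berg and Kesten [4]. One of our modifications is a variant of Pitman's transform [17]. The appendix uses a qualitative form of Martin's asymptotics for the limit shape near an axis [15].

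There has been much recent work on planar models with general weights. Janjigian, Rassoul-Agha and Seppäläinen [12], adapting an argument from [16], proved that the shape function of the corner growth model is differentiable. We use their theorem in Remark 2.4. Spece [18, 19] describes unrefereed drafts that assert variance of order $n^{2/3}$ for smooth random metrics and uniform curvature for undirected first-passage percolation. We know these drafts only through his accounts and do not use them. Their methods may overlap with ours, but the statements he reports concern neither directed models nor cylinders.

**Outline of the paper.** Section 2 presents the model and the results. Section 3 proves monotonicity. Section 4 describes optimal paths for the action set $\{1,m\}$. Sections 5 and 6 prove the two halves of Theorem 2.2, and Section 7 deduces the rate. Section 8 lists open questions. One technical lemma is proved in the appendix.

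**Notation.** We write $\mathbb N=\{0,1,\dots\}$ and
$$\Delta_hf(\theta)=f(\theta+h)+f(\theta-h)-2f(\theta).$$
For a path $\gamma$, $|\gamma|$ is its number of steps and $\gamma[x,y]$ is its portion between the sites $x$ and $y$. The constants $c,C>0$ may change from line to line. They depend only on the payoff law, the interval of biases $J$ and the parameter $\varepsilon$. Terms $o(N)$ refer to $N\to\infty$ with $m$ and $\theta$ fixed.

## 2 Model and main results

### 2.1 The model

Let $F$ be a non-degenerate law on $[0,1]$ with essential supremum $1$ and mean $\bar g$. Every bounded non-degenerate law has this form after an affine change. Each site $z$ carries a pair $(X_z,Y_z)$, and these pairs are i.i.d. We treat two cases together:

- in the *edge model*, $X_z$ and $Y_z$ are independent with law $F$;
- in the *vertex model*, $X_z=Y_z$ has law $F$.

Fix coprime integers $1\le a<b$ and a *bias* $\theta\in\mathbb R$. In the PMDP $\Gamma_{a,b}$, the token starts at $0\in\mathbb Z$. From $z$, the *short* action leads to $z+a$ and pays $X_z+\theta$. The *long* action leads to $z+b$ and pays $Y_z-\theta$. The planar PMDP is defined in the same way on $\mathbb Z^2$, with steps $\mathbf e_1$ and $\mathbf e_2$.

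The $n$-stage value is the largest average payoff of an $n$-step path from the origin. The actions are oriented and the payoffs are bounded and i.i.d. across sites, so this value converges almost surely to a constant [10, Theorem 2.1]. We denote the limits by $V_{a,b}(\theta)$ and, in the plane, by $V(\theta)$. We abbreviate $\Gamma_m=\Gamma_{1,m}$ and $V_m=V_{1,m}$.

These functions are convex and 1-Lipschitz, and $V$ is even. The values in [11] are $v_\infty^{1,m}=V_m(0)$ and $v_\infty^{(2)}=V(0)$.

Let $p_c$ be the threshold of oriented percolation on $\mathbb Z^2$, for bonds in the edge model and for sites in the vertex model. Our results on the rate assume
$$F(\{1\})<p_c.\tag{H}$$
This holds for every atomless law. We use two known facts about it.

First, below $p_c$, the probability of an open oriented path of $n$ steps from the origin decays exponentially in $n$ [1, 8].

Second, (H) implies $V(0)<1$. For edges, apply [11, Proposition 4.3] to the indicators of the payoffs close to $1$. For vertices, see [12, Theorem 2.2]. As $V$ is 1-Lipschitz, there is then a $\theta_0>0$ such that
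$$V(\theta)<1+\theta\qquad\text{for all }\theta>-\theta_0.\tag{2.1}$$

### 2.2 Main results

The first result does not require (H).

**Theorem 2.1.** *Let $a<b$ and $a'<b'$ be two pairs of coprime positive integers with $a\le a'$ and $b\le b'$. Then, for every $\theta$,*
$$V_{a,b}(\theta)\le V_{a',b'}(\theta)\le V(\theta).$$
*Moreover, $V_m(\theta)$ increases to $V(\theta)$ as $m\to\infty$.*

At $\theta=0$ this gives the conjecture of [11]. It also explains the chain $\{1,2\}\preceq\{1,3\}\preceq\{2,3\}$ found there from explicit formulas.

The second result measures the gain from one step of the lifting.

**Theorem 2.2.** *Assume (H). Let $J$ be a compact interval and $\varepsilon>0$. There are $c,\kappa,K>0$ such that the following hold for all large $m$ and all $\theta\in J$.*

*(i) If $J\subset(-\theta_0,\infty)$, then*
$$V_{m+1}(\theta)-V_m(\theta)\ge c\,\Delta_{\kappa/m}V_m(\theta+\kappa/m).$$

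*(ii) For any $J$,*
$$V_m(\theta)-V_{m-1}(\theta)\le m^{\varepsilon}\,\Delta_{K/m}V_m(\theta)+m^{-10}.$$

Informally, $\partial_mV_m\approx m^{-2}\,\partial_\theta^2V_m$. Thus $V$ arises from $V_m$ by running a heat equation for a time of about $1/m$. Our main result makes this precise.

**Theorem 2.3.** *Assume (H). Let $J\subset[0,\infty)$ be a compact interval and $\varepsilon>0$. There is $c>0$ such that the following hold for all large $m$.*

*(i) If $V$ is not affine on $J$, then*
$$\frac cm\le\int_J\big(V(\theta)-V_m(\theta)\big)\,d\theta\le m^{-1+\varepsilon}.$$
*The upper bound also holds if $V$ is affine on $J$.*

*(ii) For every $\theta\in J$,*
$$V(\theta)-V_m(\theta)\le\Delta_{m^{-1/2+\varepsilon}}V(\theta)+m^{-7}.$$

*(iii) For every $\theta\in J$,*
$$\max_{|x-\theta|\le m^{-1/2}}\big(V(x)-V_m(x)\big)\ge c\,\Delta_{m^{-1/2}/2}V(\theta).$$

**Remark 2.4.** The hypothesis in (i) is mild. In both models, $V$ is not affine on $[0,\beta]$ once $\beta$ is large enough. In the vertex model, $V$ is not affine on any interval of positive length. Both facts are checked at the end of Section 7.

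A convex function is twice differentiable almost everywhere, so (ii) has the following consequence.

**Corollary 2.5.** *Assume (H). For Lebesgue-almost every $\theta\ge0$,*
$$0\le V(\theta)-V_m(\theta)\le m^{-1+o(1)}.$$
*The same bound holds at $\theta=0$ provided that $V(h)-V(0)=O(h^2)$.*

The last hypothesis says that the planar limit shape is curved in the diagonal direction. We do not prove it.

## 3 Monotonicity

### 3.1 Planar estimates

Let $G(x,y)$ be the largest total payoff, at zero bias, of a planar path from the origin to $(x,y)$. Its mean $\bar G$ is symmetric and superadditive.

**Lemma 3.1.**

*(a) $\mathbb P(|G(x,y)-\bar G(x,y)|\ge t)\le2\exp(-2t^2/(x+y))$.*

*(b) For every $\alpha>0$ there is $\sigma>0$ such that $\bar G(x,y)\le(\bar g+\alpha)y$ whenever $x\le\sigma y$.*

*(c) For every $Q$ there is an integer $\rho\ge1$ such that $\bar G(k,y)\ge\bar gy+kQ$ whenever $y\ge k\rho$.*

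*(d) If $x\ge1$ and $0\le k\le x$, then $\bar G(x-k,y)\ge\bar G(x,y)-k(1+y/x)$.*

*Proof.* A path collects one payoff from each antidiagonal, so (a) is the bounded differences inequality.

Put $n=x+y$. Hoeffding's lemma, summed over paths, gives $\bar G(x,y)\le\bar gn+\sqrt{\frac n2\ln\binom nx}$. This implies (b).

The two extreme paths to $(1,\rho)$ share at most one payoff. By the central limit theorem, $\bar G(1,\rho)-\bar g\rho\to\infty$. Superadditivity then gives (c).

For (d), choose $k$ of the columns $0,\dots,x-1$ uniformly at random. Remove them, together with the payoffs at their sites, and close the gaps. An optimal path to $(x,y)$ projects to a path in the smaller rectangle, and the projection keeps every surviving payoff. Each of the $x+y$ payoffs is lost with probability at most $k/x$. ∎

Let $G_z(x,y)$ be the best payoff, at zero bias, among the paths of $\Gamma_m$ from $z$ with $x$ short and $y$ long steps. If $x<m$, the map $(i,j)\mapsto z+i+mj$ is injective on $\{0,\dots,x\}\times\mathbb N$. Hence $G_z(x,y)$ has the law of $G(x,y)$. Repeating such blocks and applying the law of large numbers gives the first half of
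$$V_m(\theta)\ge\frac{\bar G(x,y)+\theta(x-y)}{x+y}\quad(x<m),\qquad V(\theta)=\sup_{x,y}\frac{\bar G(x,y)+\theta(x-y)}{x+y}.\tag{3.1}$$
In the second half, "$\ge$" follows in the same way. The reverse inequality follows from (a) and a union bound over the endpoints of $n$-step paths.

### 3.2 Proof of Theorem 2.1

**Step 1: the tree.** Let $v=V_{a,b}(\theta)$. The *weight* $w$ of an edge is its biased payoff minus $v$. The weight of a path is the sum over its edges. For $z\in a\mathbb N+b\mathbb N$, let $H(z)$ be the largest weight of a path from $0$ to $z$.

For $z\ne0$, the *parent edge* of $z$ is the last edge of such an optimal path, with ties resolved in favor of the short edge. Following parent edges gives an optimal path $\pi_z$ from $0$ to $z$.

Suppose that $\pi_z$ has $x$ short and $y$ long steps. We put
$$P(z)=(x,y),\qquad\iota(z)=a'x+b'y.$$
Both depend only on the payoffs at sites smaller than $z$.

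**Step 2: $\iota$ is injective.** Let $S\subset\mathbb N^2$ be the range of $P$. The map $(x,y)\mapsto ax+by$ is injective on $S$.

For $q\in\mathbb N^2$, lift $\pi_{aq_1+bq_2}$ to an up-right path $\gamma_q$ that ends at $q$. This path starts at $k(b,-a)$ for some integer $k$, and $q\in S$ if and only if $k=0$. Two such lifts that meet coincide before the meeting point.

Suppose that $(x,y)$ and $(x',y')$ belong to $S$, with $x\le q_1\le x'$ and $y'\le q_2\le y$. We claim that $q\in S$.

If $k>0$, then $\gamma_q$ crosses the rectangle $[0,x']\times[0,y']$ from bottom to top, while $\gamma_{(x',y')}$ crosses it from left to right. The two paths meet, which forces $k=0$. If $k<0$, the same argument applies to $\gamma_{(x,y)}$ and the rectangle $[0,x]\times[0,y]$. This proves the claim.

Now suppose that $\iota(z)=\iota(z')$ with $z\ne z'$. Up to exchanging the two sites, $P(z')=P(z)+j(b',-a')$ for some $j\ge1$. Since $a\le a'$ and $b\le b'$, the claim gives $P(z)+(b,-a)\in S$. This contradicts the injectivity of $ax+by$ on $S$.

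**Step 3: the coupling.** Start from an i.i.d. environment for $\Gamma_{a',b'}$. Go through the sites $z\in a\mathbb N+b\mathbb N$ in increasing order, and give $z$ the pair of payoffs found at $\iota(z)$.

The site to be read is determined by the pairs already read. By Step 2, it has not been read before. Hence we obtain an i.i.d. environment for $\Gamma_{a,b}$. Conditionally on that environment, the pairs at the unread sites are still i.i.d.

By construction, $\iota$ maps each $\pi_z$ to a path of $\Gamma_{a',b'}$ with the same actions and the same payoffs.

**Step 4: conclusion.** Let $z_n$ be the endpoint of an optimal $n$-stage play. Then $H(z_n)\ge-o(n)$ and $|\pi_{z_n}|\ge na/b$. So the average payoff of $\pi_{z_n}$, and of its image, is at least $v-o(1)$. Thus $V_{a',b'}(\theta)\ge v$.

The map $P$ is also injective. Using it in place of $\iota$ gives $V(\theta)\ge V_{a,b}(\theta)$ for every coprime pair. Finally, (3.1) gives $\liminf_mV_m\ge V$. ∎

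## 4 Optimal paths for the action set $\{1,m\}$

From now on $m$ is large, and $v$, $w$, $H$ and $\pi_z$ refer to $\Gamma_m$ with bias $\theta$. We fix a distant target $N$ and write $\pi=\pi_N$. Let $r(z)$ be the number of long steps of $\pi_z$.

### 4.1 Frequencies of the actions

**Lemma 4.1.** *For every compact interval $J$ there is $c_0>0$ such that, for large $m$, all slopes of $V_m$ on $J$ are at most $1-c_0$.*

*Proof.* Apply Lemma 3.1(c) with $k=1$ and the coordinates exchanged, and use (3.1). This gives a $\rho$ such that
$$V_m(\theta)\ge\bar g+\theta+\frac1{\rho+1}\qquad\text{for }\theta\in J,\ m>\rho.$$
By Lemma 3.1(b) and (3.1), $\limsup_{\theta\to\infty}(V(\theta)-\theta)\le\bar g$. So we can choose $\theta_1>\max J$ with
$$V_m(\theta_1)\le V(\theta_1)\le\bar g+\theta_1+\frac1{2\rho+2}.$$
The result follows by convexity. ∎

We always take $c_0$ valid on the 1-neighborhood of $J$.

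By the definition of the limit value, every path $\gamma$ from $0$ with $O(N)$ steps satisfies, almost surely and uniformly in $\gamma$,
$$\text{biased payoff of }\gamma\ \le\ |\gamma|\,V_m(\theta)+o(N).\tag{4.1}$$
By Kingman's theorem, $H(N)/N$ converges almost surely to a constant. This constant is at most $0$ by (4.1), and at least $0$ along the endpoints of optimal plays. Hence $H(N)=o(N)$.

Suppose that $V_m$ is differentiable at $\theta$, and put $u=V_m'(\theta)$. Apply (4.1) to $\pi$ at other biases. It shows that every limit point of
$$\frac{\#\text{short steps of }\pi-\#\text{long steps of }\pi}{|\pi|}$$
is a subgradient of $V_m$ at $\theta$, so this ratio tends to $u$. With $D(u)=m+1-(m-1)u$, we get almost surely
$$\frac{|\pi|}N\to\frac2{D(u)},\qquad\frac{r(N)}N\to\frac{1-u}{D(u)},\qquad\text{where }c_0m\le D(u)\le2m.\tag{4.2}$$

Both sides of the inequalities in Theorem 2.2 are continuous in $\theta$. It is therefore enough to prove them for almost every $\theta$, and we assume that $V_m$ is differentiable at all the biases we use.

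### 4.2 Rows and detours

The next lemma holds for arbitrary edge weights.

**Lemma 4.2.** *For $z\ge m$,*
$$r(z-m)\le r(z-1)\le r(z)\le r(z-m)+1.$$

*Proof.* We have $r=0$ on $\{0,\dots,m-1\}$, and we argue by induction. The induction hypothesis gives $r(z-m)\le r(z-1)\le r(z-m)+1$. The value $r(z)$ equals either $r(z-1)$ or $r(z-m)+1$. ∎

So the level sets of $r$ are consecutive intervals $[s_j,t_j]$, $j\ge0$, which we call *rows*. Each row has at least $m$ sites. By (4.2), each is finite.

A *detour* is a path $\beta$, other than an edge of $\pi$, whose endpoints $x<y$ lie on $\pi$ and whose other sites do not. Its *cost* is $w(\pi[x,y])-w(\beta)\ge0$. Its *winding* is the number of long steps of $\pi[x,y]$ minus that of $\beta$.

**Lemma 4.3.** *The winding of a detour is at most $1$.*

*Proof.* Suppose that $\pi[x,y]$ has $k$ long steps. Between them lie $k-1$ runs of consecutive sites, and $\beta$ must jump over each of these runs. Two runs are at distance at least $m$, so one long step cannot jump over both. ∎

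### 4.3 Changing the bias

Let $w'$ be the weights at the bias $\theta'$, and let $v'=V_m(\theta')$. Consider two paths $\gamma,\gamma'$ with the same endpoints. If $\gamma'$ has $k$ fewer long steps than $\gamma$, then it has $mk$ more short steps. Therefore
$$w'(\gamma')-w'(\gamma)=w(\gamma')-w(\gamma)+k\tau,\qquad\tau:=(m+1)(\theta'-\theta)-(m-1)(v'-v).\tag{4.3}$$
For $\theta\in J$ and $0<|\theta'-\theta|\le1$, Lemma 4.1 gives
$$c_0m\le\frac{\tau}{\theta'-\theta}\le2m.\tag{4.4}$$

**Lemma 4.4.** *Let $\theta\in J$ and $0<\theta'-\theta\le1$. Every long parent edge for $w'$ is also a parent edge for $w$.*

*Proof.* Let $w^t$ be $w$ with the weight of every long edge reduced by $t$. Define $H^t$ and $r^t$ accordingly. By (4.3), the weights $w'$ and $w^\tau$ have the same parent edges, and $\tau>0$.

At a site $z\ge m$, the advantage of the short edge over the long edge is
$$H^t(z-1)+w(z-1,z)-H^t(z-m)-w(z-m,z)+t.$$
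This is a continuous, piecewise affine function of $t$. Its derivative is $r^t(z-m)+1-r^t(z-1)$, which is nonnegative by Lemma 4.2. So a short parent edge at $t=0$ is still the parent edge at $t=\tau$. ∎

## 5 Inserting sites: proof of Theorem 2.2(i)

By (2.1), we can choose $\kappa>0$ with $V(\theta)-\theta\le1-9\kappa$ on $J$. Put $\theta'=\theta+2\kappa/m$ and $u'=V_m'(\theta')$. By (4.4), $\tau\le4\kappa$. Let $\pi'$ be the tree path from $0$ to $N$ for the weights $w'$.

**Step 1: cheap detours.** By Lemma 4.4, each long edge of $\pi'$ increases $r$ by one. A short edge increases $r$ by $0$ or $1$, and we call it a *crossing* in the second case. So the number $k_N$ of crossings on $\pi'$ equals $r(N)$ minus the number of long steps of $\pi'$.

The derivative of $(1-u)/D(u)$ is $-2/D(u)^2$. Hence (4.2) gives
$$\lim_{N\to\infty}\frac{k_N}N\ge\frac{u'-u}{2m^2}.\tag{5.1}$$

Cut $\pi'$ at the sites that it shares with $\pi$. No edge of $\pi$ is a crossing, and the winding of each resulting detour equals its number of crossings. By Lemma 4.3, we obtain $k_N$ non-overlapping detours, each with exactly one crossing. Since $\pi'$ is optimal for $w'$, (4.3) shows that each has cost at most $\tau\le4\kappa$.

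**Step 2: the gain.** Couple $\Gamma_m$ with $\Gamma_{m+1}$ as in Section 3.2, so that $\iota(z)=z+r(z)$. In $\Gamma_{m+1}$, compute weights with the same $\theta$ and the same $v=V_m(\theta)$.

An edge of $\pi$ or $\pi'$ that is not a crossing is mapped to an edge of equal weight. A crossing $(z,z+1)$ is mapped to two short edges. The first has the weight of $(z,z+1)$. The second leaves the unread site $\iota(z)+1$.

Conditionally on the environment of $\Gamma_m$, the payoff at that unread site exceeds $1-4\kappa$ with probability $p_0=F((1-4\kappa,1])>0$. These events are independent for different crossings. When one occurs, the extra edge has weight at least
$$1-4\kappa+\theta-v\ge5\kappa.$$
The image of the detour then beats the corresponding part of $\iota(\pi)$ by at least $\kappa$.

Let $\gamma$ be $\iota(\pi)$ with all these profitable detours substituted. Then
$$\mathbb Ew(\gamma)\ge\kappa p_0\,\mathbb Ek_N-o(N).$$
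Each substitution adds $m$ steps, and $mk_N\le|\pi'|$. By (4.2), $|\gamma|\le|\pi|+|\pi'|\le CN/m+o(N)$. Applying (4.1) to $\Gamma_{m+1}$ gives
$$\mathbb Ew(\gamma)\le C\,\frac Nm\big(V_{m+1}(\theta)-V_m(\theta)\big)+o(N).$$
Together with (5.1), this yields $V_{m+1}(\theta)-V_m(\theta)\ge c(u'-u)/m$. By convexity,
$$\Delta_{\kappa/m}V_m(\theta+\kappa/m)\le\frac{\kappa}{m}(u'-u),$$
which completes the proof. ∎

## 6 Deleting sites: proof of Theorem 2.2(ii)

We now pass from $\Gamma_m$ to $\Gamma_{m-1}$ by deleting one site in each row. A loss occurs only when $\pi$ comes close to the end of a row. Two local modifications turn such a visit into a cheap detour with nonzero winding. The second difference of $V_m$ then limits the number of these detours.

We may assume that $\varepsilon<1$. By (H), fix $\delta>0$ with $F((1-2\delta,1])<p_c$. Call a payoff *low* if it is at most $1-2\delta$. Put
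$$k_0=\lceil17/\delta\rceil,\qquad\eta=\frac{\varepsilon}{2k_0+5},\qquad L=\lceil m^\eta\rceil.$$

We need the following estimate, which is proved in the appendix.

**Lemma 6.1.** *Fix $\eta\in(0,1)$. For large $m$, every $\theta\in J$ and every site $z$, the following holds with probability at least $1-m^{-20}$. No path of maximal weight from $z$ to a site at distance at least $m^4$ begins with $\lceil m^\eta\rceil$ long steps.*

Let $\mathcal R_z$ be the event that $\pi$ visits $z$ and makes $L$ consecutive long steps from there. For $z\le N-m^4$, the lemma gives $\mathbb P(\mathcal R_z)\le m^{-20}$. The sites $z>N-m^4$ contribute $o(N)$ to all the counts below, and we ignore them.

**Step 1: the deletion.** For $z\ge m-1$, define
$$\lambda(z)=H(z)+\theta-v-H(z+1-m)-w(z+1-m,z+1).$$
This depends only on the payoffs at sites smaller than $z$. The parent edge of $z+1$ is short if and only if $\lambda(z)+X_z\ge0$.

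If $z$ is in row $j$ and $z\ge s_j+m-1$, then $z+1-m$ is also in row $j$. Therefore $t_j$ is the first $z\ge s_j+m-1$ with $\lambda(z)+X_z<0$.

Let $d_j$ be the first $z\ge s_j+m-1$ with $\lambda(z)<0$. Then
$$s_j+m-1\le d_j\le t_j,\qquad d_{j+1}\ge d_j+m.$$

Delete all the sites $d_j$ and renumber the others. Whether $z$ is deleted depends only on the payoffs at smaller sites. So the remaining pairs form an i.i.d. environment for $\Gamma_{m-1}$.

For $j<r(N)$, let $q_j$ be the last site of $\pi$ in row $j$. Call row $j$ *bad* if $q_j\ge d_j$, and let $b_N$ be the number of bad rows.

Project $\pi$ by the map $z\mapsto z-\#\{j:d_j\le z\}$. A short step gets displacement $0$ or $1$, and a long step gets displacement $m-1$ or $m$. Each can be realized in $\Gamma_{m-1}$ with at most two steps.

Suppose that row $j<r(N)$ is not bad. Then $\pi$ avoids $d_j$, and its long step from $q_j$ jumps over $d_j$. So all the edges of $\pi$ that start in this row keep their type and their payoff. In a bad row, or in the last row, at most three edges are affected.

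We obtain a path of $\Gamma_{m-1}$ with at least $r(N)$ steps. Its weight, computed with $v=V_m(\theta)$, is at least $H(N)-C(b_N+1)$. By (4.1) for $\Gamma_{m-1}$, and since $r(N)\ge cN/m-o(N)$,
$$V_m(\theta)-V_{m-1}(\theta)\le Cm\,\liminf_{N\to\infty}\frac{\mathbb Eb_N}N.\tag{6.1}$$

**Step 2: bad rows produce contacts.** Call the sites $s_j+m-1$ and $d_j$ *marked*. A marked site $z$ is *tight* if $|\lambda(z)|\le1$. Both properties depend only on the payoffs at sites smaller than $z$. A *contact* is a tight site that lies on $\pi$.

Let row $j$ be bad, with $j+L<r(N)$. The path $\pi$ enters this row at or before $s_j+m-1$, so it visits $d_j$.

If $d_j<t_j$, then $\lambda(d_j)<0\le\lambda(d_j)+X_{d_j}$. In that case $d_j$ is a contact.

Otherwise $q_j=d_j=t_j$. The next site of $\pi$ is the marked site $z=q_j+m=s_{j+1}+m-1$. Both $z$ and $q_j+1$ have long parent edges, so
$$\lambda(z)=\lambda(q_j)+Y_{q_j}-Y_{q_j+1}<1.$$
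If $\lambda(z)\ge-1$, then $z$ is a contact. If not, then $q_{j+1}=d_{j+1}=t_{j+1}=z$, and we repeat the argument.

Hence either one of the rows $j,\dots,j+L$ contains a contact, or $\mathcal R_{q_j}$ occurs. It follows that
$$\mathbb Eb_N\le(L+1)\sum_z\mathbb P(z\text{ is a contact})+Nm^{-20}+o(N).\tag{6.2}$$

**Step 3: exchanging payoffs between two columns.** Let $\mathcal B_z$ be the event that $z$ is tight and that some path from $0$ to $N$ through $z+1$ has weight at least $H(N)-2$. We claim that
$$\mathbb P(z\text{ is a contact})\le L^2\,\mathbb P(\mathcal B_z)+m^{-20}.\tag{6.3}$$

For $0\le j<L$, let $\mathcal A_{z,j}$ be the event that $z$ is a contact, and that $\pi$ makes exactly $j$ long steps from $z$ and then a short step. It suffices to show that $\mathbb P(\mathcal A_{z,j})\le(j+1)\mathbb P(\mathcal B_z)$.

On $[0,\infty)\times[0,1]^2$, define
$$\Phi(Z,\alpha,\beta)=\begin{cases}(Z,\beta,\alpha)&\text{if }\alpha-\beta>Z,\\(Z-\alpha+\beta,\alpha,\beta)&\text{otherwise.}\end{cases}$$
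Write the image as $(Z',\alpha',\beta')$. The first branch is a bijection onto $\{\beta'-\alpha'>Z'\}$, and the second is a bijection onto the complement. So $\Phi$ is a bijection that preserves $\mathrm{Leb}\otimes F\otimes F$. Moreover,
$$\alpha'\le\alpha,\qquad Z'-Z=\beta'-\alpha.$$

Put $z_i=z+im$ and $y_i=z_i+1$. Start from $Z_0\in[0,1]$. For $i=0,\dots,j-1$ in turn, replace $(Z_i,Y_{z_i},Y_{y_i})$ by its image $(Z_{i+1},\tilde Y_{z_i},\tilde Y_{y_i})$ under $\Phi$. In the vertex model the $X$-payoffs change accordingly.

The composite map preserves $\mathrm{Leb}\otimes\mathbb P$, and $Z_j\le j+1$. It therefore suffices to show that every environment in $\mathcal A_{z,j}$ is sent into $\mathcal B_z$.

The site $z$ remains tight. Write $\tilde w$ for the new weights, and keep $w$ and $H$ for the old ones. Payoffs can increase only at $y_0,\dots,y_{j-1}$. For $0\le k\le j$,
$$\sum_{i<k}(\tilde Y_{y_i}-Y_{z_i})=Z_k-Z_0\ge-1.$$

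Let $\pi^*$ follow $\pi$ up to $z$, then visit $y_0,y_1,\dots,y_j$, and then follow $\pi$ again. The last display gives
$$\tilde w(\pi^*[0,y_k])\ge H(z_k)+w(z_k,y_k)-2\qquad(0\le k\le j).\tag{6.4}$$
Taking $k=j$ shows that $\tilde w(\pi^*)\ge H(N)-2$.

Let $\gamma$ be an optimal path from $0$ to $N$ for $\tilde w$. There are three cases.

- If $\gamma$ avoids $y_0,\dots,y_{j-1}$, then $\tilde w(\gamma)\le H(N)$, and $\pi^*$ is the required path.
- If $\gamma$ visits $y_0$, then $\gamma$ itself is the required path.
- Otherwise, let $y_k$ be the first of these sites on $\gamma$, with $k\ge1$. The path arrives there from $z_k$ and has collected no increased payoff. So $\tilde w(\gamma[0,y_k])\le H(z_k)+w(z_k,y_k)$. By (6.4), replacing this part by $\pi^*[0,y_k]$ costs at most $2$.

This proves (6.3).

**Step 4: raising payoffs after a near tie.** Put $W_z=[z+1,z+1+Lm]$. Call a marked site $z$ a *fork* if the following two conditions hold.

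- (F1) Some detour with nonzero winding and cost at most $4$ ends in $W_z$.
- (F2) No detour of cost at most $4$ starts strictly before $W_z$ and ends strictly after it.

We claim that
$$\mathbb P(\mathcal B_z)\le CL^{2k_0}\,\mathbb P(z\text{ is a fork})+e^{-cL}.\tag{6.5}$$

Put $y=z+1$. Since $L<m$, the sites within $L$ steps of $y$ form a copy of a planar triangle, with at most $(L+1)^2$ sites. An $L$-step path with fewer than $k_0$ low payoffs contains at least $L/k_0-1$ consecutive steps without a low payoff. By subcriticality, outside an event of probability $e^{-cL}$, every $L$-step path from $y$ collects at least $k_0$ low payoffs. We work on $\mathcal B_z$, outside that event.

Let $\gamma_1$ be $\pi_z$ followed by the short edge to $y$. Let $\gamma_2$ be $\pi_{y-m}$ followed by the long edge to $y$. As $z$ is marked, $\gamma_2$ has one more long step than $\gamma_1$. One of the two paths has weight $H(y)$, and their weights differ by $|\lambda(z)+X_z|\le2$.

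Choose an optimal path $\zeta$ from $y$ to $N$ by a fixed rule. On $\mathcal B_z$, both concatenations $\gamma_i\zeta$ have weight at least $H(N)-4$.

Replace the first $k_0$ low payoffs on $\zeta$ by arbitrary values larger than $1-\delta$. Let $T\ge17$ be the total increase. Write $\tilde H$ and $\tilde\pi$ for the new optimum and the new tree path to $N$. No path gains more than $T$, and both $\gamma_i\zeta$ gain exactly $T$. Hence
$$\tilde H(N)\ge H(N)+T-4,$$
and both $\gamma_i\zeta$ are within $4$ of the new optimum. The tree on $[0,y]$ is unchanged, so $z$ is still marked.

We check (F1). Since $T>4$, the path $\tilde\pi$ collects a raised payoff. So it meets $\zeta$ at a site $x\in W_z$. For at least one $i$, the path $\gamma=\gamma_i\zeta[y,x]$ has a different number of long steps from $\tilde\pi[0,x]$. Its new weight is at least $\tilde H(x)-4$.

Cutting $\gamma$ at the sites of $\tilde\pi$ therefore produces a detour with nonzero winding and cost at most $4$. Before $y$, both $\gamma$ and $\tilde\pi$ are tree paths, so they cannot separate and meet again there. The detour thus ends in $W_z$.

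We check (F2). Substitute into $\tilde\pi$ a detour that spans $W_z$. The resulting path and $\tilde\pi$ have no common site in $W_z$. So one of the two gains at most $T/2$ from the raised payoffs. Its weight is at most
$$H(N)+T/2<\tilde H(N)-4.$$
This path cannot be $\tilde\pi$, so the detour costs more than $4$.

There are at most $CL^{2k_0}$ possibilities for the set of raised payoffs. Fix one, and resample the payoffs in it independently. They all exceed $1-\delta$ with probability $F((1-\delta,1])^{k_0}>0$, and the resampled environment again has law $\mathbb P$. Summing over the possible sets proves (6.5).

**Step 5: counting forks.** Let $f_N$ be the number of forks. An interval of $Lm+1$ sites meets at most $L+2$ rows, so it contains at most $2L+4$ marked sites. We can therefore select at least $f_N/(2L+4)$ forks whose intervals $W_z$ are disjoint.

Let $\beta_1,\beta_2,\dots$ be the detours given by (F1), in increasing order. By (F2) for the $(i+1)$-th selected fork, $\beta_{i+2}$ starts after the end of $\beta_i$. Keep every other detour, and among these keep the ones whose winding has the more frequent sign. This leaves
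$$B\ge\frac{f_N}{8L+16}$$
non-overlapping detours, with costs at most $4$ and windings of one sign. Substitute all of them into $\pi$ to obtain a path $\gamma$.

Put $K=5/c_0$. Let $\theta'=\theta\pm K/m$, with the sign of the windings. By (4.3) and (4.4), each substitution increases the $w'$-weight by at least $5-4=1$. By (4.1) at the bias $\theta'$,
$$B+w'(\pi)\le w'(\gamma)\le o(N).$$
On the other hand, $H(N)=o(N)$ and convexity give
$$w'(\pi)=-|\pi|\big(V_m(\theta')-V_m(\theta)-u(\theta'-\theta)\big)+o(N)\ge-|\pi|\,\Delta_{K/m}V_m(\theta)+o(N).$$
Using (4.2) and bounded convergence, we conclude that
$$\mathbb Ef_N\le CL\,\frac Nm\,\Delta_{K/m}V_m(\theta)+o(N).\tag{6.6}$$

Combining (6.1), (6.2), (6.3), (6.5) and (6.6) gives
$$V_m(\theta)-V_{m-1}(\theta)\le CL^{2k_0+4}\,\Delta_{K/m}V_m(\theta)+m^{-10}$$
for large $m$. By the choice of $\eta$, we have $CL^{2k_0+4}\le m^\varepsilon$ for large $m$. ∎

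## 7 The rate of convergence

Put $\mathcal E_m=V-V_m$. By Theorem 2.1, $\mathcal E_m$ decreases to $0$. We may assume that $\varepsilon<1/2$, and we apply Theorem 2.2(ii) with the exponent $\varepsilon/2$.

For a convex 1-Lipschitz function $f$, let $f''$ denote its second derivative as a measure. We have $\Delta_hf(\theta)=\int(h-|x-\theta|)_+\,f''(dx)$. Consequently
$$h^2f''([\alpha+h,\beta-h])\le\int_\alpha^\beta\Delta_hf(\theta)\,d\theta\le2h^2.\tag{7.1}$$

*Proof of Theorem 2.3(i).* Theorem 2.2(ii) and (7.1) give
$$\int_J(\mathcal E_{j-1}-\mathcal E_j)\le Cj^{-2+\varepsilon/2}.$$
Summing over $j>m$ proves the upper bound.

If $V$ is not affine on $J$, then $V''$ charges an open interval whose closure lies in the interior of $J$. Since $V_j\to V$, the measures $V_j''$ give this interval a mass bounded away from zero for large $j$. Theorem 2.2(i) and (7.1) then give $\int_J(\mathcal E_j-\mathcal E_{j+1})\ge cj^{-2}$. Summing over $j\ge m$ proves the lower bound. ∎

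*Proof of Theorem 2.3(ii).* We use a maximum principle. Put
$$s=m^{-1/2+\varepsilon/2},\qquad t=m^{-1/2+\varepsilon},\qquad\psi(x)=\cosh\frac{x-\theta}{s}.$$
For $h\le s$ we have $\Delta_h\psi\le2(h/s)^2\psi$. Let $\ell$ be a supporting line of $V_m$ at $\theta$. For $j\ge m$, define
$$M_j=\max_x\frac{V_j(x)-\ell(x)}{\psi(x)}\ge0.$$

Let $j>m$, and let $x$ be a point where this maximum is attained. If $|x-\theta|>1$, then $M_j\le m^{-10}$, because the numerator is at most $1+2|x-\theta|$.

Otherwise, we use $\Delta_{K/j}V_j(x)\le M_j\,\Delta_{K/j}\psi(x)$. Theorem 2.2(ii), on the 1-neighborhood of $J$, gives
$$M_j\le M_{j-1}+2K^2s^{-2}j^{-2+\varepsilon/2}M_j+j^{-10}.$$
The coefficients of $M_j$ on the right sum, over $j>m$, to at most $Cm^{-\varepsilon/2}$. Hence $\sup_jM_j\le2M_m+m^{-8}$ for large $m$. Evaluating at $x=\theta$ and letting $j\to\infty$ gives
$$\mathcal E_m(\theta)\le2M_m+m^{-8}.$$

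It remains to bound $M_m$. By convexity,
$$V_m(x)-\ell(x)\le\frac{|x-\theta|}{t}\,\Delta_tV_m(\theta)\qquad\text{for }|x-\theta|\le t.$$
For all $x$, the left side is at most $2|x-\theta|$. Since $|x-\theta|\le s\,\psi(x)$, we get
$$M_m\le m^{-\varepsilon/2}\Delta_tV_m(\theta)+m^{-8}.$$
Finally, $V_m\le V$ gives $\Delta_tV_m(\theta)\le\Delta_tV(\theta)+2\mathcal E_m(\theta)$. Therefore
$$\mathcal E_m(\theta)\le2m^{-\varepsilon/2}\big(\Delta_tV(\theta)+2\mathcal E_m(\theta)\big)+3m^{-8}.$$
For large $m$ this implies the claim. ∎

*Proof of Theorem 2.3(iii).* Put $s=m^{-1/2}$, and let $E$ be the maximum of $\mathcal E_m$ on $[\theta-s,\theta+s]$. For $m\le j<2m$,
$$\frac s2\,V_j''\big([\theta-s/2,\theta+s/2]\big)\ge\Delta_{s/2}V_j(\theta)\ge\Delta_{s/2}V(\theta)-2E.$$
Integrate Theorem 2.2(i) over $[\theta-s,\theta+s]$, use (7.1), and sum over these $j$. We obtain
$$2sE\ge\frac c{ms}\big(\Delta_{s/2}V(\theta)-2E\big).$$
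Since $ms^2=1$, the claim follows. ∎

*Proof of Remark 2.4.* By Lemma 4.1 and evenness, all slopes of $V$ lie in $(-1,1)$. Since $V(\theta)\ge\bar g+\theta$, the function $V$ is not affine on $[0,\infty)$. So it is not affine on $[0,\beta]$ for large $\beta$.

In the vertex model, let $\mu$ be the shape function. The shape theorem [15] gives
$$V(\theta)=\max_{0\le x\le1}\big(\mu(x,1-x)+\theta(2x-1)\big).$$
Suppose that $V$ is affine on an open interval, with slope $u$. Then $x=(1+u)/2\in(0,1)$ is the maximizer for every $\theta$ in that interval, so $\mu$ has a corner at $(x,1-x)$. This contradicts [12, Theorem 2.1], which states in particular that $\mu$ is differentiable in the open quadrant for bounded non-degenerate i.i.d. vertex weights. ∎

## 8 Perspectives

1. We do not obtain the exponent unconditionally at $\theta=0$. The upper bound $m^{-1+o(1)}$ there would follow from $V(h)-V(0)=O(h^2)$. A matching lower bound at the single point $\theta=0$ would need a version of Theorem 2.3(iii) without the maximum, as well as a lower bound on the curvature.

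2. The factor $m^\varepsilon$ comes from Lemma 6.1 and from the modifications in Section 6. We expect that it can be removed. The full prediction of [13] is that $m(V-V_m)$ converges to a positive multiple of $V''$.

3. Theorem 2.1 relies on planarity. Is the lifting from $\{1,m,m^2\}$ to $\mathbb Z^3$, considered in [11, Remark 4.2], also monotone?

## A Proof of Lemma 6.1

By translation invariance, take $z=0$. Call an event *negligible* if, for some $\omega>0$, its probability is at most $\exp(-m^\omega)$ for all large $m$, uniformly in $\theta\in J$. A union of polynomially many events with such a common bound is again negligible.

We show that a nearly vertical stretch of an optimal path forces a much longer nearly vertical stretch. At the scale $m$ this is impossible.

Choose $C_0$ with $m|\theta-v|+|\theta+v|\le C_0m$ on $J$. Let $\rho_0$ be given by Lemma 3.1(c) for $Q=C_0+4$. Put
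$$\ell_0=\rho_0m+1,\qquad\ell_{i+1}=\lceil\ell_i^{2/3}\rceil.$$

**Claim.** *For each fixed $i$ there is $\sigma_i>0$ such that the following holds outside a negligible event. Every optimal path from $0$ to a site at distance at least $(i+1)m^3$ makes at least $\sigma_i\ell_i$ short steps before its $\ell_i$-th long step.*

A path with fewer than $\ell_i$ long steps in total has many more short steps than this, so the claim is trivial for it.

The lemma follows by choosing $i$ with $(2/3)^i<\eta$. We prove the claim by induction, always taking $\sigma_i$ so small that $\sigma_i\ell_i\le m/2$. All payoffs below are computed at zero bias.

**The case $i=0$.** Take $\sigma_0$ as in Lemma 3.1(b) with $\alpha=1/\rho_0$. Suppose that an optimal path completes its $\ell_0$-th long step after $x<\sigma_0\ell_0$ short steps. By Lemma 3.1(a) and (b), outside a negligible event this stretch has payoff at most $\bar g\rho_0m+2m$.

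Consider a competing path. It makes $m$ successive blocks, each optimal among the paths with one short and $\rho_0$ long steps, and then $x$ short steps. It has the same endpoint. The block payoffs are i.i.d., so outside a negligible event its payoff is at least $m(\bar g\rho_0+C_0+3)$.

The competitor has $m$ more short steps and one fewer long step. The terms involving $\theta$ and $v$ therefore change the comparison by at most $C_0m$. So the competitor has strictly larger weight, a contradiction.

**From $i$ to $i+1$.** Let $\rho$ be given by Lemma 3.1(c) for $Q=4+1/\sigma_i$. Put
$$\ell=\ell_{i+1},\qquad k=\lfloor\ell/\rho\rfloor,\qquad x'=\lceil\sigma_i\ell_i\rceil.$$
Take $\sigma_{i+1}\le1/(2\rho)$ as in Lemma 3.1(b) with $\alpha=1/\rho$. For large $m$ we have $\sigma_{i+1}\ell\le k\le x'<m$.

Suppose that an optimal path completes its $\ell$-th long step after $x<\sigma_{i+1}\ell$ short steps. Apply the induction hypothesis at each of the possible sites $x+\ell m$. Outside a negligible event, the path continues with a stretch of exactly $x'$ short steps and some number $y<\ell_i$ of long steps.

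We compare these two stretches with two others. The first has $k$ short and $\ell$ long steps. The second has $x'+x-k$ short and $y$ long steps. The total number of steps of each type is the same, so it suffices to compare payoffs.

All four rectangles have width less than $m$ and $O(\ell_i)$ steps. Moreover $k\ge c\,\ell_i^{2/3}$. By Lemma 3.1(a), outside a negligible event, each of the four optimal payoffs is within $k/4$ of its mean, for all possible $x$ and $y$.

By Lemma 3.1(b), the original two stretches have total payoff at most
$$\bar G(x,\ell)+\bar G(x',y)+\frac k2\le\bar g\ell+\bar G(x',y)+\frac{3k}2+1.$$
By Lemma 3.1(c) and (d), and since $y/x'\le1/\sigma_i$, the new ones achieve at least
$$\bar g\ell+kQ+\bar G(x',y)-k\Big(1+\frac1{\sigma_i}\Big)-\frac k2=\bar g\ell+\bar G(x',y)+\frac{5k}2.$$
For large $m$ this contradicts optimality. ∎
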